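\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of Optimality and Duality for\\ Robust Entropy-regularized Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a robust entropy-regularized Markov decision process (ER-MDP), an agent maximizes discounted reward plus entropy while an adversary picks the transition probabilities. Mai and Jaillet proved that, for any $(s,a)$-rectangular uncertainty set, the optimal value solves a soft Bellman equation, a softmax policy is optimal, and there is no duality gap. We give a short proof of their theorem in full, with no convexity or compactness assumption. We solve the softmax formula for the reward and substitute the result into the objective. The objective becomes a constant, minus a nonnegative term that the agent alone can cancel, plus a nonnegative term that the adversary alone can make arbitrarily small. The conclusions follow from these two signs. One further derivative gives their theorem for $(s)$-rectangular sets, without a minimax theorem.
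\end{abstract}

\section{Introduction}

This paper concerns the basic theorem on robust entropy-regularized Markov decision processes (ER-MDP), due to Mai and Jaillet \cite[Theorem 3.1]{MJ}. Our aim is a complete proof that fits on about a page and assumes no dynamic programming theory.

The model describes an agent who randomizes and who distrusts the estimated dynamics, a combination that arises in reinforcement learning (RL) and in inverse RL (IRL). The theorem reduces a max-min problem over infinite sequences of policies and transition kernels to one equation in finitely many unknowns. Recent algorithms take this reduction as their starting point \cite{WS}. Its original proof has separate arguments for contraction, for optimality of the fixed point, for duality and for the softmax formula.

Our contribution is to derive the last three from one algebraic identity, which we read once for a single step and once summed along a trajectory. Contraction takes one inequality. We never expand nested Bellman updates, and we never interchange an optimization with an expectation over future states. Beyond elementary analysis, the proof uses only Banach's fixed point theorem and the nonnegativity of the Kullback--Leibler (KL) divergence. It also covers the companion result for $(s)$-rectangular sets \cite[Theorem 3.2]{MJ}.

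\textbf{Related work:} The contraction approach to discounted games is due to Shapley \cite{Shapley}. It was developed for robust MDPs in \cite{Iyengar,NE,WKR} and for regularized MDPs in \cite{GSP}. For unregularized robust models, Wang et al.\ \cite{WSBZ} show that one-step duality yields the dynamic programming principle for many classes of strategies. Grand-Cl\'ement \cite{GC} presents three proofs of duality for compact convex sets, two of them through the theorems of Kakutani and Brouwer, and \cite[Lemma 8]{Complexity} gives a short one through Sion's theorem. With regularization, Lin et al.\ \cite[Theorem 1]{Lin} give an operator proof of softmax optimality in which the value of a policy is defined as a fixed point.

The devices we use are known. Writing the reward in terms of a value and a log-policy appears in Nachum et al.\ \cite{Nachum} and Cao et al.\ \cite[Theorem 1]{CCS}. The telescoping sum is the classical verification argument, familiar from reward shaping \cite{NHR} and the performance difference lemma \cite{KL}. The closest earlier result is the soft suboptimality lemma of Mei et al.\ \cite[Lemma 26]{Mei}, which is our identity \eqref{eq:main} for a stationary policy and a single known kernel. Tran et al.\ \cite[Lemma 13]{Tran} obtain that lemma by the same substitution. There it is a consequence of soft Bellman optimality. We add the adversary's term, start from a fixed point not yet known to be optimal, and use the identity to prove optimality and duality. The pattern resembles completion of squares in linear-quadratic games \cite{BB}. Finally, a nearly worst-case kernel and a first-order optimality condition both occur within the proofs of \cite{MJ}, and we keep those two ideas.

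Section \ref{sec:problem} sets up the model. Section \ref{sec:theory} states the theorems and compares the proofs, Section \ref{sec:app} records two by-products, and Section \ref{sec:conclusion} concludes. Complete proofs are in the supplementary material. We write $p\cdot V=\sum_s p(s)V(s)$ and $\KL(p\|p')=\sum_a p(a)\ln(p(a)/p'(a))$, with $0\ln0=0$.

\section{Problem description}\label{sec:problem}

Let $\cS$ and $\cA$ be finite nonempty sets of states and actions. Fix real rewards $r(a|s)$, a discount factor $\gamma\in[0,1)$ and a regularization coefficient $\eta>0$. A policy $\pi$ assigns to each state a distribution $\pi_s=\pi(\cdot|s)$ on $\cA$. A kernel $q$ assigns to each pair $(s,a)$ a distribution $q_{sa}$ on $\cS$, and we put $q_s=(q_{sa})_{a\in\cA}$. Kernels always range over a nonempty uncertainty set $\cQ$. This set is \emph{$(s,a)$-rectangular} if $\cQ=\prod_{s,a}\cQ_{sa}$ and \emph{$(s)$-rectangular} if $\cQ=\prod_s\cQ_s$.

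The agent chooses a sequence of policies $\bPi=(\pi^0,\pi^1,\ldots)$ and the adversary a sequence of kernels $\bQ=(q^0,q^1,\ldots)$. Given an initial distribution $\mu$, draw $s_0\sim\mu$, $a_t\sim\pi^t_{s_t}$ and $s_{t+1}\sim q^t_{s_ta_t}$. The robust problem is
\begin{equation}\label{eq:problem}
\sup_{\bPi}\inf_{\bQ}F_\mu(\bPi,\bQ),\qquad
F_\mu(\bPi,\bQ)=\bbE\sum_{t=0}^\infty\gamma^t\big(r(a_t|s_t)-\eta\ln\pi^t(a_t|s_t)\big).
\end{equation}
The series converges absolutely in expectation, because $-\ln\pi^t(a_t|s_t)$ is nonnegative with mean at most $\ln|\cA|$. We write $F_s$ when $s_0=s$. A single policy or kernel used as an argument of $F$ stands for the constant sequence. The value functions are
\[
V^\pi(s)=\inf_{\bQ}F_s(\pi,\bQ),\qquad V^*(s)=\sup_{\bPi}\inf_{\bQ}F_s(\bPi,\bQ).
\]
For $V\in\bbR^{\cS}$, the one-step payoff and the two Bellman mappings are
\begin{gather}
\psi_s(\pi,q,V)=\sum_a\pi(a|s)\big(r(a|s)-\eta\ln\pi(a|s)+\gamma\,q_{sa}\cdot V\big),\label{eq:psi}\\
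\cT^\pi[V](s)=\inf_q\psi_s(\pi,q,V),\qquad \cT[V](s)=\sup_\pi\inf_q\psi_s(\pi,q,V).\nonumber
\end{gather}

This is the model of \cite{MJ}. We write $\inf$ for their $\min$ because $\cQ$ need not be closed. The conditions $\gamma<1$ and $\eta>0$ are implicit in their theorems, which assert a contraction and divide by $\eta$.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Optimality and Duality}

We begin with the main theorem. Put $h(a,s|V)=r(a|s)+\gamma\inf_{p\in\cQ_{sa}}p\cdot V$.

\begin{theorem}[$(s,a)$-rectangularity; Mai and Jaillet]\label{th:sa}
Let $\cQ$ be $(s,a)$-rectangular, with arbitrary nonempty sets $\cQ_{sa}$. The following hold for all $V$, $s$, $\pi$ and $\mu$.
\begin{itemize}
\item[(i)] $\cT$ and $\cT^\pi$ are $\gamma$-contractions in $\|\cdot\|_\infty$. Their unique fixed points are $V^*$ and $V^\pi$.
\item[(ii)] $\cT[V](s)=\eta\ln\sum_a e^{h(a,s|V)/\eta}$.
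\item[(iii)] The stationary policy $\pi^*(a|s)=e^{h(a,s|V^*)/\eta}\big/\sum_{a'}e^{h(a',s|V^*)/\eta}$ is optimal for \eqref{eq:problem}.
\item[(iv)] Perfect duality holds for one step and for the infinite horizon:
\[
\max_\pi\inf_q\psi_s(\pi,q,V)=\inf_q\sup_\pi\psi_s(\pi,q,V),\qquad
\max_{\bPi}\inf_{\bQ}F_\mu(\bPi,\bQ)=\inf_{\bQ}\sup_{\bPi}F_\mu(\bPi,\bQ).
\]
\end{itemize}
\end{theorem}

Duality for $\cT^\pi$, also mentioned in \cite{MJ}, is immediate because the agent then has only one choice. The proof of the theorem is in Section \ref{sec:proof-sa}, and its idea is as follows. Let $V$ be the fixed point of $\cT$, let $\hat\pi$ be its softmax policy, and let $m_{sa}=\inf_{p\in\cQ_{sa}}p\cdot V$. Solving the softmax formula for the reward gives
\begin{equation}\label{eq:reward}
r(a|s)=V(s)+\eta\ln\hat\pi(a|s)-\gamma m_{sa}.
\end{equation}
With this expression for $r$, the objective telescopes to
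\begin{equation}\label{eq:main}
F_\mu(\bPi,\bQ)=\mu\cdot V
-\underbrace{\eta\,\bbE\sum_{t\ge0}\gamma^t\,\KL(\pi^t_{s_t}\|\hat\pi_{s_t})}_{\text{agent's loss}}
+\underbrace{\bbE\sum_{t\ge0}\gamma^{t+1}\big(q^t_{s_ta_t}\cdot V-m_{s_ta_t}\big)}_{\text{adversary's loss}}.
\end{equation}
Both losses are nonnegative. Playing $\hat\pi$ cancels the first, whatever the adversary does. Choosing each $q_{sa}$ to nearly attain $m_{sa}$ makes the second small, whatever the agent does. So the game has value $\mu\cdot V$ in either order of play, and $\hat\pi$ is optimal.

We turn to $(s)$-rectangular sets, where the adversary can no longer minimize for each action separately. Put
\[
z(a,s|V,q)=r(a|s)+\gamma\,q_{sa}\cdot V,\qquad G_s(q_s|V)=\sum_a e^{z(a,s|V,q)/\eta}.
\]
As a sum of exponentials of affine functions, $G_s$ is smooth and convex in $q_s$.

\begin{theorem}[$(s)$-rectangularity; Mai and Jaillet]\label{th:s}
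Let $\cQ$ be $(s)$-rectangular, with each $\cQ_s$ compact and convex. For each $V$ and $s$, let $q^V_s$ be any minimizer of $G_s(\cdot|V)$ over $\cQ_s$. Then $\cT$ is a $\gamma$-contraction with unique fixed point $V^*$, and $\cT[V](s)=\eta\ln G_s(q^V_s|V)$. With $q^*=q^{V^*}$, the stationary policy
\[
\pi^*(a|s)=e^{z(a,s|V^*,q^*)/\eta}\big/G_s(q^*_s|V^*)
\]
is optimal for \eqref{eq:problem} for every $\mu$. Both equalities in Theorem \ref{th:sa}(iv) hold.
\end{theorem}

The proof, in Section \ref{sec:proof-s}, uses the same identity with $m_{sa}=q^V_{sa}\cdot V$. The adversary's loss can now be negative, but we only need its sign when the agent plays $\hat\pi$. In that case its expected contribution at each state is a directional derivative at a minimizer, so it is nonnegative.

\subsection{Comparison with Earlier Proofs}

Simplicity is partly a matter of judgment, so we list the steps that are removed.

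\begin{center}
\small
\begin{tabular}{p{0.19\linewidth}p{0.46\linewidth}p{0.23\linewidth}}
\toprule
Claim & Proof in \cite{MJ} & Proof here\\
\midrule
Contraction & Two cases, with a nearly optimal policy and kernel & One inequality\\
Softmax formula & Lagrange multipliers & Identity \eqref{eq:split}\\
One-step duality & A separate estimate; von Neumann's theorem for $(s)$-rectangular sets & The same identity\\
Max-min value & Two $n$-step expansions with tail estimates & Telescoping sum \eqref{eq:tel}\\
Min-max value & A dual mapping, and the expansions again by analogy & The same sum\\
Value of a policy & The expansions again by analogy & The same sum\\
\bottomrule
\end{tabular}
\end{center}

The shortest other route that we know freezes a greedy policy and a worst-case kernel, as in \cite[Lemma 8]{Complexity} for unregularized models. It observes that the fixed point of $\cT$ is also fixed by the evaluation mapping of that policy and by the optimality mapping of that kernel. It then applies two dynamic programming theorems, one for robust policy evaluation and one for non-robust optimal control. To reach Theorem \ref{th:sa} this way, one needs both theorems with entropy and with time-varying sequences. One also needs one-step duality, the softmax maximization, and an approximation argument when no worst-case kernel exists. Our proof uses neither dynamic programming theorem and obtains both as outputs. Unattained infima cost it a single $\epsilon$.

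\section{Applications}\label{sec:app}

The proof has two immediate by-products under the assumptions of Theorem \ref{th:sa}.

\textbf{Cost of a Suboptimal Policy.} Every stationary policy $\pi$ satisfies
\[
\eta\,\KL(\pi_s\|\pi^*_s)\le V^*(s)-V^\pi(s)\le\frac{\eta}{1-\gamma}\max_{s'}\KL(\pi_{s'}\|\pi^*_{s'}).
\]
For the upper bound, drop the adversary's loss in \eqref{eq:main}. For the lower bound, make that loss arbitrarily small and keep only the term $t=0$ of the agent's loss. In particular, $\pi^*$ is the only stationary policy that is optimal from every state.

\textbf{IRL under Uncertainty.} The rewards for which a given strictly positive policy $\hat\pi$ equals $\pi^*$ are exactly those of the form \eqref{eq:reward}, with $V\in\bbR^{\cS}$ arbitrary. Parts (i)--(iii) of the theorem show that this form is necessary. Conversely, \eqref{eq:reward} gives $h(a,s|V)=V(s)+\eta\ln\hat\pi(a|s)$, so $\cT[V]=V$ and $\pi^*=\hat\pi$. This is the robust counterpart of \cite[Theorem 1]{CCS}.

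\section{Conclusion}\label{sec:conclusion}

We have proved the optimality and duality theorems of Mai and Jaillet by one substitution and one telescoping sum. The two rectangularity assumptions differ only in the choice of the numbers $m_{sa}$ and in the reason why the adversary's loss has the required sign.

\begin{thebibliography}{99}
\small
\bibitem{BB} T.~Ba\c{s}ar and P.~Bernhard. \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}. Birkh\"auser, 2nd edition, 1995.
\bibitem{CCS} H.~Cao, S.~N.~Cohen and \L.~Szpruch. Identifiability in inverse reinforcement learning. arXiv:2106.03498, 2021.
\bibitem{Complexity} \emph{The complete computational complexity of discounted robust Markov decision processes}. arXiv:2612.22698, 2026.
\bibitem{GSP} M.~Geist, B.~Scherrer and O.~Pietquin. A theory of regularized Markov decision processes. In \emph{ICML}, 2019.
\bibitem{GC} J.~Grand-Cl\'ement. Robust Markov decision processes: an introduction using convex optimization and game theory. arXiv:2611.06672, 2026.
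\bibitem{Iyengar} G.~N.~Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2):257--280, 2005.
\bibitem{KL} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.
\bibitem{Lin} H.~Lin, Z.~Fu, W.~Tang, P.~Wang, Y.~Sun, Q.~Huang and D.~Zhang. Robust regularized policy iteration under transition uncertainty. arXiv:2603.09344, 2026.
\bibitem{MJ} T.~Mai and P.~Jaillet. Robust entropy-regularized Markov decision processes. arXiv:2112.15364, 2021.
\bibitem{Mei} J.~Mei, C.~Xiao, C.~Szepesv\'ari and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. In \emph{ICML}, 2020.
\bibitem{Nachum} O.~Nachum, M.~Norouzi, K.~Xu and D.~Schuurmans. Bridging the gap between value and policy based reinforcement learning. arXiv:1702.08892, 2017.
\bibitem{NHR} A.~Y.~Ng, D.~Harada and S.~Russell. Policy invariance under reward transformations: theory and application to reward shaping. In \emph{ICML}, 1999.
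\bibitem{NE} A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53(5):780--798, 2005.
\bibitem{Shapley} L.~S.~Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39(10):1095--1100, 1953.
\bibitem{Tran} A.~Tran, J.~Wan, N.~Kallus and A.~Bibaut. Scalable multi-task inverse reinforcement learning. arXiv:2610.00758, 2026.
\bibitem{WSBZ} S.~Wang, N.~Si, J.~Blanchet and Z.~Zhou. On the foundation of distributionally robust reinforcement learning. arXiv:2311.09018, 2023.
\bibitem{WKR} W.~Wiesemann, D.~Kuhn and B.~Rustem. Robust Markov decision processes. \emph{Mathematics of Operations Research}, 38(1):153--183, 2013.
\bibitem{WS} A.~F.~Wolter and T.~Sutter. A centered convex $Q$-formulation and primal-dual first-order methods for robust MDPs. arXiv:2612.36835, 2026.
\end{thebibliography}

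\clearpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{th:sa}}\label{sec:proof-sa}

\textbf{Contraction property.} By \eqref{eq:psi}, $|\psi_s(\pi,q,V)-\psi_s(\pi,q,V')|\le\gamma\|V-V'\|_\infty$ for all $\pi$ and $q$. Taking infima and suprema preserves this bound. So $\cT$ and $\cT^\pi$ are $\gamma$-contractions of $\bbR^{\cS}$, and each has a unique fixed point by Banach's theorem.

\medskip\noindent
\textbf{Bellman update.} Fix any $V$. Put $m_{sa}=\inf_{p\in\cQ_{sa}}p\cdot V$ and
\begin{equation}\label{eq:soft}
L(s)=\eta\ln\sum_a e^{(r(a|s)+\gamma m_{sa})/\eta},\qquad
\hat\pi(a|s)=e^{(r(a|s)+\gamma m_{sa}-L(s))/\eta}.
\end{equation}
Then $\hat\pi$ is a strictly positive policy and $r(a|s)=L(s)+\eta\ln\hat\pi(a|s)-\gamma m_{sa}$. Substituting this into \eqref{eq:psi} gives
\begin{equation}\label{eq:split}
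\psi_s(\pi,q,V)=L(s)-\eta\,\KL(\pi_s\|\hat\pi_s)+D_s(\pi,q),\qquad
D_s(\pi,q)=\gamma\sum_a\pi(a|s)\,(q_{sa}\cdot V-m_{sa}).
\end{equation}
Both $\KL$ and $D_s$ are nonnegative. Given $\epsilon>0$, choose $q^\epsilon_{sa}\in\cQ_{sa}$ with $q^\epsilon_{sa}\cdot V\le m_{sa}+\epsilon$. Then $q^\epsilon\in\cQ$ by rectangularity, and $D_s(\pi,q^\epsilon)\le\epsilon$ for all $s$ and $\pi$. Hence
\begin{equation}\label{eq:signs}
\psi_s(\hat\pi,q,V)\ge L(s)\quad\text{and}\quad\psi_s(\pi,q^\epsilon,V)\le L(s)+\epsilon\qquad\text{for all }s,\pi,q.
\end{equation}
Since $\sup\inf\le\inf\sup$ for any function, it follows that
\[
L(s)\le\inf_q\psi_s(\hat\pi,q,V)\le\sup_\pi\inf_q\psi_s(\pi,q,V)\le\inf_q\sup_\pi\psi_s(\pi,q,V)\le L(s)+\epsilon.
\]
Letting $\epsilon\to0$ proves $\cT[V]=L$, which is (ii), and the first equality in (iv).

\medskip\noindent
\textbf{Markov optimality and perfect duality.} For any $V$, every trajectory satisfies
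\[
0=V(s_0)+\sum_{t\ge0}\gamma^t\big(\gamma V(s_{t+1})-V(s_t)\big).
\]
Add this to the series in \eqref{eq:problem} and condition the $t$-th term on $s_t$. The result is
\begin{equation}\label{eq:tel}
F_\mu(\bPi,\bQ)=\mu\cdot V+\sum_{t\ge0}\gamma^t\,\bbE\big[\psi_{s_t}(\pi^t,q^t,V)-V(s_t)\big].
\end{equation}
Now let $V$ be the fixed point of $\cT$, so that $L=V$. (Inserting \eqref{eq:split} into \eqref{eq:tel} then gives \eqref{eq:main}.) By \eqref{eq:signs}, the bracket in \eqref{eq:tel} is nonnegative when $\pi^t=\hat\pi$, and is at most $\epsilon$ when $q^t=q^\epsilon$. Therefore
\[
\mu\cdot V\le\inf_{\bQ}F_\mu(\hat\pi,\bQ)\le\sup_{\bPi}\inf_{\bQ}F_\mu(\bPi,\bQ)\le\inf_{\bQ}\sup_{\bPi}F_\mu(\bPi,\bQ)\le\mu\cdot V+\frac{\epsilon}{1-\gamma}.
\]
Letting $\epsilon\to0$ shows that $\hat\pi$ is optimal and proves the second equality in (iv). Taking $\mu$ to be a point mass at each state gives $V=V^*$. Hence $\hat\pi=\pi^*$, which proves (iii).

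\medskip\noindent
\textbf{Policy evaluation.} Let $V$ instead be the fixed point of $\cT^\pi$, so that $V(s)=\inf_q\psi_s(\pi,q,V)$. In \eqref{eq:split} only $D_s$ depends on $q$, and its infimum is $0$. Thus $\psi_s(\pi,q,V)-V(s)=D_s(\pi,q)$, which is always nonnegative and is at most $\epsilon$ for $q=q^\epsilon$. By \eqref{eq:tel}, $V(s)\le V^\pi(s)\le V(s)+\epsilon/(1-\gamma)$. So $V=V^\pi$, which completes (i). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:s}}\label{sec:proof-s}

Fix $V$. The minimizers $q^V_s$ exist by compactness, and $q^V\in\cQ$ by rectangularity. Put $m_{sa}=q^V_{sa}\cdot V$ and define $L$ and $\hat\pi$ by \eqref{eq:soft}, so that $L(s)=\eta\ln G_s(q^V_s|V)$. Identity \eqref{eq:split} holds for any numbers $m_{sa}$, and now $D_s(\pi,q^V)=0$ for every $\pi$. For $q\in\cQ$, the segment from the minimizer $q^V_s$ to $q_s$ lies in the convex set $\cQ_s$. Hence
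\[
0\le\frac{d}{d\lambda}\Big|_{\lambda=0}\eta\ln G_s\big(q^V_s+\lambda(q_s-q^V_s)\,\big|\,V\big)
=\gamma\sum_a\hat\pi(a|s)\,(q_{sa}-q^V_{sa})\cdot V=D_s(\hat\pi,q).
\]
So \eqref{eq:signs} holds with $\epsilon=0$ and with $q^V$ in place of $q^\epsilon$.

In Section \ref{sec:proof-sa}, the contraction property and \eqref{eq:tel} required no assumption on $\cQ$, and the two displayed chains of inequalities required only \eqref{eq:signs} in addition. The first chain gives $\cT[V]=L$ and one-step duality. The second shows that the fixed point is $V^*$, that its policy $\hat\pi=\pi^*$ is optimal, and that duality holds for $F_\mu$. \hfill$\blacksquare$

\section{Relevant Discussions}

The following remarks are not needed for the two theorems.

\medskip\noindent
\textbf{Other strategy classes.} Suppose $\pi^t$ and $q^t$ may depend on the history $(s_0,a_0,\ldots,s_t)$. Then \eqref{eq:tel} still holds, by conditioning on that history. The strategies $\hat\pi$, $q^\epsilon$ and $q^V$ used above are stationary. So both theorems hold, with the same values, when each player is restricted to any class of history-dependent strategies that contains the stationary ones. This includes an adversary who must fix one kernel forever.

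\medskip\noindent
\textbf{Other regularizers.} In the $(s,a)$-rectangular case, replace the entropy term by any continuous function $\phi_s(\pi_s)$. Let $L(s)$ be the maximum of $g_s(\pi_s)=\sum_a\pi(a|s)h(a,s|V)+\phi_s(\pi_s)$, attained at $\hat\pi_s$. Then \eqref{eq:split} holds with $L(s)-g_s(\pi_s)$ in place of $\eta\,\KL(\pi_s\|\hat\pi_s)$. This term is nonnegative and vanishes at $\hat\pi_s$, which is all that the proof used. Parts (i) and (iv) of Theorem \ref{th:sa} follow, as does the optimality of $\hat\pi$ at $V=V^*$. The choice $\phi_s=0$ covers the unregularized case $\eta=0$.

\end{document}
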